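\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\PRAM}{\ensuremath{\mathsf{PRAM}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\myparagraph}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{hypothesis}[lemma]{Hypothesis}

\newcounter{alg}
\newenvironment{boxalg}[1]{\refstepcounter{alg}%
\begin{tcolorbox}[colback=white,colframe=black,arc=0pt,boxrule=1pt,left=2pt,right=2pt]
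\textbf{Algorithm \thealg.} #1\par\vspace{0.1cm}\hrule\vspace{0.2cm}}{\end{tcolorbox}}
\setlist[enumerate]{topsep=2pt,itemsep=1pt,leftmargin=*}

\title{Depth-First Search of Subcubic Graphs\\ in Constant Adaptive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
We study depth-first search (DFS) of undirected graphs in the \emph{Adaptive Massively Parallel Computation} (\AMPC{}) model. We show that a DFS forest of an $n$-vertex graph of maximum degree three can be found in $O(1)$ rounds with high probability, using $O(n^\epsilon)$ space per machine and $O(n^{1+\delta})$ total space, for any constants $\epsilon,\delta>0$. Simulating known parallel algorithms on these graphs takes either $\polylog n$ rounds and a much larger polynomial total space, or $\Ot(\sqrt n)$ rounds.

The algorithm has two parts. The first works in every graph: for a small constant $\gamma>0$, it inserts $n^\gamma$ disjoint paths of any length into a given DFS forest in $O(1)$ rounds. The second needs degree three: one random solution of a system of parity equations yields a few disjoint paths that break the graph into small components. For maximum degree $\Delta$ we obtain $\Delta^2\polylog n$ rounds with near-linear total space, and we leave constant rounds for $\Delta\ge4$ open. In contrast, under a time-space hypothesis for directed reachability and for $\epsilon\le1/7$, breadth-first search requires $\Omega(\log n)$ rounds already in degree three.
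\end{abstract}

\section{Introduction}

The \AMPC{} model was introduced in 2019 by Behnezhad, Dhulipala, Esfandiari, \L\k{a}cki, Schudy and Mirrokni~\cite{ampc}. It adds one feature to the Massively Parallel Computation (\MPC{}) model: a machine may choose what to read next based on what it has already read in the same round. With this feature, list ranking, maximal independent set, connectivity, minimum spanning forest, maximal matching and tree contraction all take $O(1)$ rounds~\cite{ampc,ampc2,hkss}. Each of these problems already had a fast and nearly work-efficient \PRAM{} algorithm. It is natural to ask whether adaptivity also helps with problems that have resisted efficient parallelization.

Depth-first search is the standard example. Computing the lexicographically first DFS order is $\mathsf P$-complete~\cite{reif}. Aggarwal and Anderson~\cite{aa} find some DFS tree in polylogarithmic time, but they rely on minimum-weight perfect matching and so need many processors. Goldberg, Plotkin and Vaidya~\cite{gpv} avoid matching at the price of $\Ot(\sqrt n)$ time, and Ghaffari, Grunau and Qu~\cite{ggq} achieve this time with near-linear work. Planar graphs admit much better algorithms (see~\cite{acd}), but we know of no published improvement for graphs of degree three, a class that includes expanders. The authors of~\cite{ampc} considered parallel DFS as a route to 2-edge connectivity, and set it aside as unlikely to be efficient in their model.

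In this work we show that in graphs of maximum degree three, DFS takes only a constant number of adaptive rounds.

\subsection{Our contribution}

Throughout, $\epsilon,\delta\in(0,1)$ are arbitrary constants, each machine has space $O(n^\epsilon)$, and
\[
\gamma=\min(\epsilon,\delta)/12 .
\]
A graph is \emph{subcubic} if its maximum degree is at most three.

\begin{theorem}\label{thm:main}
There is an \AMPC{} algorithm that, given a subcubic graph and a vertex $r$, computes a DFS forest with $r$ as a root in $O(1)$ rounds w.h.p., using $O(n^{1+\delta})$ total space.
\end{theorem}

The main tool has no restriction on the degrees.

\begin{theorem}\label{thm:insert}
Suppose we are given a graph $G$, a vertex $r$, at most $n^\gamma$ vertex-disjoint paths in $G$, and a DFS forest of the graph obtained by deleting the vertices of these paths. Then a DFS forest of $G$ with $r$ as a root can be computed in $O(1)$ rounds of \AMPC{} w.h.p., using $O((m+n)n^{\delta})$ total space.
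\end{theorem}

In particular, a DFS forest of any graph can be repaired in $O(1)$ rounds after $n^\gamma/6$ vertex and edge updates (Corollary~\ref{cor:batch}). Figure~\ref{fig:results} summarizes our algorithms. In both theorems the number of rounds is $(1/\gamma)^{O(1/\gamma)}$. Their total space exceeds the input size by a factor $n^\delta$, whereas the definition in~\cite{ampc} asks for a polylogarithmic factor. We do not obtain a constant-round DFS algorithm for maximum degree four or more.

\begin{figure}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Problem} & \textbf{Rounds} & \textbf{Total space} & \textbf{Previous rounds}\\
\midrule
DFS, subcubic graphs & $O(1)$ & $O(n^{1+\delta})$ & $\Ot(\sqrt n)$~\cite{ggq}\\
DFS after $k\le n^\gamma/6$ updates, any graph & $O(1)$ & $O((m+n)n^\delta)$ & $\Ot(k)$~\cite{khan}\\
DFS, maximum degree $\Delta$ & $\Ot(\Delta^2)$ & $\Ot(m+n)$ & $\Ot(\sqrt n)$~\cite{ggq}\\
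\bottomrule
\end{tabular}
\caption{\label{fig:results}Our \AMPC{} algorithms. The last column gives the cost of simulating, step by step, earlier \PRAM{} algorithms that fit in a comparable total space.}
\end{figure}

We also draw two conclusions from a simple small-space simulation of \AMPC{}. First, a DFS forest of a subcubic graph can be computed in polynomial time with $O(n^\eta)$ bits of work space, for every constant $\eta>0$, given a read-only random string (Corollary~\ref{cor:space}). Second, suppose that directed reachability in space $\sqrt n$ needs time $n^{\Omega(\log n)}$, even non-uniformly. Then for $\epsilon\le 1/7$, breadth-first search (BFS) of subcubic graphs needs $\Omega(\log n)$ rounds with any polynomial total space (Proposition~\ref{prop:bfs}). Under this hypothesis, DFS is strictly easier than BFS on these graphs.

\myparagraph{Techniques and closest earlier work.}
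We follow Aggarwal and Anderson~\cite{aa} in looking for disjoint paths whose removal leaves small components, and in consuming a path by repeatedly taking its longer half. They find their paths by many rounds of merging. We sample ours in one step. We pick a few random terminals and a uniformly random edge set whose odd-degree vertices are the terminals. A counting argument shows that the components of this set that contain terminals break up the graph. In degree three these components consist of few paths. The sampling method is standard~\cite{gj,pt}, and the counting is in the spirit of the switching lemma for random currents~\cite{ghs}. On the hexagonal lattice, a correspondence between DFS trees and loop configurations appears in the work of Sheffield~\cite{sheffield}.

To insert the paths, we let a single machine run a DFS whose every step covers a long path, and we answer its questions by range queries on the old DFS forest. This use of an old forest is due to Baswana, Chaudhury, Choudhary and Khan~\cite{bcck}. Our Lemma~\ref{lem:cross} is a variant of Khan's heavy subtree traversal~\cite{khan}, which he designed for components containing one path. Two further ideas give constant rounds. Random marks let the machine stop after few steps with only small components left. Temporarily deleting short pieces of the paths keeps its data structure small.

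\subsection{Organization of the Paper}
Sections~\ref{sec:model} and~\ref{sec:prelim} recall the model and basic facts about DFS forests. Section~\ref{sec:warm} gives a simple algorithm for bounded degree. We prove Theorem~\ref{thm:insert} in Section~\ref{sec:insert} and Theorem~\ref{thm:main} in Section~\ref{sec:cubic}. Section~\ref{sec:bfs} treats small space and BFS.

\section{The \AMPC{} Model}\label{sec:model}

We use the model of~\cite{ampc}. Each machine has $S=O(n^\epsilon)$ words of $O(\log n)$ bits, and the \emph{total space} is $S$ times the number of machines. The input lies in a key-value store $\mathcal D_0$. In round $i$, every machine makes $O(S)$ reads from $\mathcal D_{i-1}$ and $O(S)$ writes to $\mathcal D_i$. A read may depend on the answers to earlier reads. Keys and values have $O(1)$ words. Values that share a key are numbered in an arbitrary order and read one at a time.

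\myparagraph{Primitives.}
The following tasks take $O(1/\gamma)$ rounds w.h.p.\ within total space $O((m+n)n^\delta)$: sorting and prefix sums~\cite{gsz}; and connectivity, spanning forest, list ranking, rooting a forest, subtree sizes, and preorder numbering for a given order of children~\cite{ampc}. Also, a \PRAM{} step can be simulated in $O(1)$ rounds, with total space proportional to the number of processors and memory cells~\cite{gsz}.

\myparagraph{Range queries.}
Given a set of points $(a,b)\in[n]^2$, a \emph{range query} asks for a point with the smallest or largest first coordinate in a given rectangle, if there is one. To prepare for such queries, for each $0\le i\le\log_2 n$ we sort the points by $(\lfloor b/2^i\rfloor,a)$. This takes $O(1)$ rounds and $O(\log n)$ words per point. A machine answers a query with $O(\log^2 n)$ reads, by splitting the range of $b$ into dyadic intervals and running a binary search for each.

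\section{Preliminaries}\label{sec:prelim}

Graphs are simple and undirected. The input has $n$ vertices and $m$ edges, and we assume that $n$ is sufficiently large. In recursive calls $n$ keeps its value, and $\nu$ denotes the number of vertices of the current graph. The notation $\Ot(\cdot)$ hides $\polylog n$ factors, whose degree may depend on $\epsilon$ and $\delta$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$ for a constant $c$ of our choice. For a subgraph or a set of paths $X$, we write $G-X$ for $G$ with all vertices of $X$ deleted. A single vertex counts as a path.

In a rooted forest, each vertex is its own ancestor. A \emph{subtree} consists of a vertex and \emph{all} its descendants. A \emph{vertical path} is the tree path between a vertex and one of its ancestors, and the \emph{root path} of a vertex is the set of all its ancestors. A set is \emph{closed} if it contains the root paths of all its elements.

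A \emph{DFS forest} of $G$ is a rooted spanning forest in which every edge of $G$ joins an ancestor to a descendant. These are exactly the forests that depth-first search can produce. In a DFS forest, disjoint subtrees are not adjacent. Hence if $A$ is closed, the components of $G-A$ are subtrees. Moreover, a union of subtrees is a DFS forest of the graph it induces.

A rooted forest $T\subseteq G$ is an \emph{initial segment} of $G$ if, whenever two vertices of $T$ are joined by a path of $G$ with no inner vertex in $T$, one is an ancestor of the other. A spanning initial segment is a DFS forest, and a path rooted at one end is an initial segment. The property survives the deletion of vertices outside $T$.

\begin{lemma}\label{lem:extend}
Let $T$ be an initial segment of $G$, let $C$ be a component of $G-T$, and let $u$ be the deepest neighbor of $C$ in $T$. Let $T'$ be an initial segment of $C$ that is a tree rooted at a neighbor of $u$. Attaching $T'$ below $u$ gives an initial segment of $G$. If $C$ has no neighbor in $T$, the same holds when $T'$ has any root and is added as a new tree.
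\end{lemma}
\begin{proof}
Consider a path with both ends and no inner vertex in $T\cup T'$. If both ends are in $T$, they are related by assumption. If both are in $T'$, the path stays in $C$, so they are related in $T'$. Otherwise the end in $T$ is a neighbor of $C$. The neighbors of $C$ are pairwise related, so this end is an ancestor of $u$ and thus of all of $T'$.
\end{proof}

\section{Warm-up: Graphs of Bounded Degree}\label{sec:warm}

We begin with an algorithm that does not use adaptivity. It follows the outline of~\cite{aa}, but replaces matching by a spanning tree computation. Let $G$ be connected, with $\nu\ge4$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Call a set $\cP$ of disjoint paths \emph{balanced} if each component of $G-\cP$ has at most $(1-\frac1{2\Delta})\nu$ vertices. One end of every path is called its \emph{head}.

\begin{boxalg}{$\textsc{Reduce}(G,\cP)$}\label{alg:reduce}
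\begin{enumerate}
\item List the vertices of $\cP$ path by path, each path starting from its head. Drop from $\cP$ the shortest prefix of this list after which $G-\cP$ has a component $C$ with $|C|\ge \nu/(2\Delta)$.
\item Shorten each path from its head until the head is adjacent to $C$ or the path is empty.
\item Each head puts a token on one of its neighbors in $C$. Process a rooted spanning tree of $C$ from the leaves up. A non-root vertex with exactly one token passes it to its parent. A vertex with several tokens pairs two of them and discards the rest.
\item For each pair, join the two paths along the routes taken by their tokens.
\end{enumerate}
\end{boxalg}

\begin{lemma}\label{lem:reduce}
Algorithm~\ref{alg:reduce} turns a balanced set of $N$ paths into a balanced set of at most $1+(1-1/\Delta)(N-1)$ paths.
\end{lemma}
\begin{proof}
If the prefix in Step~1 is nonempty, its last vertex merges at most $\Delta$ components of size below $\nu/(2\Delta)$. All components then have size at most $\nu/2+1\le3\nu/4$, so $\cP$ stays balanced. Step~2 leaves the component $C$ unchanged, and every other component has size at most $\nu-|C|$. Step~4 only adds vertices to $\cP$.

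Suppose that $N'\le N$ paths survive Step~2. Tokens reach a vertex along distinct edges, so a vertex receives at most $\Delta$ of them. At most one token is neither paired nor discarded. Hence there are at least $(N'-1)/\Delta$ pairs. Their routes are disjoint, because a vertex that passes a token on receives no other token, and a vertex that forms a pair passes nothing on. Each pair reduces the number of paths by one.
\end{proof}

\begin{theorem}\label{thm:warm}
In a graph of maximum degree $\Delta$, a DFS forest with a given root can be computed in $\Ot(\Delta^2)$ time on a \PRAM{} with $\Ot(m+n)$ processors. It can therefore be computed in $\Ot(\Delta^2)$ rounds of \AMPC{} with $\Ot(m+n)$ total space.
\end{theorem}
\begin{proof}
Consider one connected component. Start with all vertices as single-vertex paths. By Lemma~\ref{lem:reduce}, $O(\Delta\log n)$ calls of \textsc{Reduce} leave one balanced path $P$.

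Next, grow an initial segment $T$ from the root as follows. While a subpath $P'$ of $P$ is unvisited, enter the component of $G-T$ containing $P'$ from its deepest neighbor (the first time, start at the root). Walk in this component until $P'$ is first reached, and continue to the farther end of $P'$. By Lemma~\ref{lem:extend}, $T$ remains an initial segment. Each step halves $P'$, so after $O(\log n)$ steps $T$ contains $P$. Finally, recurse in parallel on the components of $G-T$, with roots chosen as in Lemma~\ref{lem:extend}. The recursion has depth $O(\Delta\log n)$.

Step~1 of \textsc{Reduce} is a binary search over connectivity computations. Step~3 is a tree contraction~\cite{mr}, with token counts capped at two. Everything else uses spanning forests, sorting and list ranking. Each of these takes $\Ot(1)$ time with near-linearly many processors and memory cells.
\end{proof}

To reach constant rounds we must shrink the components by a factor $n^{\Omega(1)}$ at once. This requires finding many separating paths quickly, and adding all of them to the DFS forest quickly. We start with the second task.

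\section{Inserting Paths into a DFS Forest}\label{sec:insert}

In this section we prove Theorem~\ref{thm:insert}. An \emph{instance} $(G,r,\cP,F)$ consists of a graph $G$ on $\nu$ vertices, a vertex $r$, a set $\cP$ of disjoint paths, and a DFS forest $F$ of $G-\cP$. We set $K=\lceil n^\gamma\rceil$.

\subsection{Crossing a Subtree}

To get from one path of $\cP$ to another, the search has to pass through trees of $F$. A careless route leaves behind new path fragments, which have to be consumed in turn and can multiply. The next lemma gives a route after which all components that still matter are subtrees. It also ensures that the search does not immediately re-enter a prescribed root-to-leaf path. We call a set of vertices \emph{marked} if it contains a marked vertex.

\begin{lemma}\label{lem:cross}
Let $\tau$ be a DFS tree of a connected graph $G$ in which at least one vertex is marked, and let $H$ be a path in $\tau$ from the root to a leaf. For every vertex $x$ there is a path $Q$ in $G$ that starts at $x$, consists of at most four vertical paths, and has the following properties.
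\begin{enumerate}[label=(\roman*)]
\item Every marked component of $G-Q$ is a subtree. Every other component is a disjoint union of subtrees and at most two subpaths of $H$.
\item Some vertex $y$ of $Q$ is marked or adjacent to a marked component of $G-Q$, and neither $y$ nor any later vertex of $Q$ is adjacent to a marked component that meets $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=h_1,\dots,h_\ell$, starting from the root. The \emph{level} of a vertex is the largest $j$ such that $h_j$ is its ancestor. Let $\sigma_j$ be the set of vertices of level greater than $j$. It is the subtree of $h_{j+1}$, or empty if $j=\ell$. Let $p$ be the level of $x$ and let $U=\{h_1,\dots,h_{p-1}\}$.

For a closed set $A\supseteq H$, call a vertex of $A$ \emph{$A$-useful} if it is marked or adjacent to a marked component of $G-A$. When $A$ grows, the components of $G-A$ shrink, so a vertex of $A$ that is not useful cannot become useful.

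In each case below, the set $A=H\cup Q$ is closed, and $H\setminus Q=D\cup(H\cap\sigma)$. Here $D$ consists of at most two subpaths of $U$, and $\sigma$ is one of the sets $\sigma_j$ and is disjoint from $Q$. We will ensure that:
\begin{enumerate}[label=(C\arabic*)]
\item no vertex of $D$ is $A$-useful or adjacent to $\sigma$;
\item some vertex $y$ of $Q$ is $A$-useful, and neither $y$ nor any later vertex of $Q$ is adjacent to $\sigma$.
\end{enumerate}
These conditions suffice. By (C1), $\sigma$ is empty or a component of $G-Q$, and each marked component of $G-A$ outside $\sigma$ is a component of $G-Q$. The rest of $G-Q$ consists of $D$ and unmarked subtrees, and has no marked vertex. This gives (i). It also shows that $\sigma$ is the only marked component that can meet $H$, so (C2) gives (ii).

Let $A_0$ be the union of $H$ and the root path of $x$. The path $Q$ always begins by climbing from $x$ to $h_p$.

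\emph{Case 1: no vertex of $U$ is $A_0$-useful.} Continue from $h_p$ down to $h_\ell$. Then $A=A_0$, $D=U$ and $\sigma=\emptyset$. Since some vertex is marked, there is an $A_0$-useful vertex, and it must lie on $Q$.

From now on let $h_\alpha$ and $h_\beta$ be the highest and the lowest $A_0$-useful vertices of $U$, and let
\[
O=\{h_1,\dots,h_\alpha\}\cup\{h_\beta,\dots,h_{p-1}\}.
\]

\emph{Case 2: no edge joins $\sigma_p$ to $O$.} Continue from $h_p$ up to $h_1$. Then $A=A_0$, $D=\emptyset$ and $\sigma=\sigma_p$, and we take $y=h_\alpha$.

In the remaining cases, choose an edge $zw$ with $z\in\sigma_p$ and $w\in O$ for which the level $j$ of $z$ is largest. Then $\sigma_j$ has no neighbor in $O$. List $U$ as $u_1,\dots,u_{p-1}$, going downwards if $w\in\{h_1,\dots,h_\alpha\}$ and upwards otherwise. Let $u_s$ and $u_t$ be the first and the last $A_0$-useful vertices in this list. Then
\[
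O=\{u_1,\dots,u_s\}\cup\{u_t,\dots,u_{p-1}\}
\qquad\text{and}\qquad w=u_i\ \text{ for some } i\le s .
\]
Let $e$ be the largest index such that $u_e$ is adjacent to $\sigma_j$, or $e=0$ if there is none. Thus $e=0$ or $s<e<t$. Let $A_1$ be the union of $A_0$ and the root path of $z$.

\emph{Case 3: some $u_f$ with $f>e$ is $A_1$-useful.} Continue from $h_p$ down to $z$, take the edge to $u_i$, and follow $U$ to $u_{p-1}$. Then $A=A_1$, $D=\{u_1,\dots,u_{i-1}\}$ and $\sigma=\sigma_j$. Condition (C1) holds because $i\le s$. The vertex $u_f$ is also $A_0$-useful, so $f\ge s\ge i$, and we take $y=u_f$.

If Case~3 does not apply, then $u_t$ is $A_0$-useful but not $A_1$-useful. This is possible only if $z$ lies in a marked component $\mu$ of $G-A_0$. Let $\Lambda=A_1\cap\mu$, which is the vertical path between $z$ and the root of $\mu$. A marked vertex of $\mu$ lies on $\Lambda$ or in a subtree hanging from $\Lambda$. Hence some $y\in\Lambda$ is marked or adjacent to a marked component of $G-A_1$ inside $\mu$. All vertices of $\mu$ have level $j$, so $\mu$ is disjoint from $\sigma_j$ and not adjacent to it.

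\emph{Case 4: Case 3 does not apply and $e=0$.} Use the path of Case~3 with this $y$. All vertices from $y$ onwards lie in $\Lambda\cup U$, so none is adjacent to $\sigma_j$.

\emph{Case 5: Case 3 does not apply and $e>0$.} Let $z'\in\sigma_j$ be a neighbor of $u_e$, and let $j'>j$ be its level. Continue from $h_p$ down to $z'$, take the edge to $u_e$, follow $U$ back to $u_i$, take the edge to $z$, and climb $\Lambda$. The root path of $z'$ avoids $\mu$, so this is a path. Now $A$ is the union of $A_1$ and the root path of $z'$, and
\[
D=\{u_1,\dots,u_{i-1}\}\cup\{u_{e+1},\dots,u_{p-1}\},\qquad \sigma=\sigma_{j'}\subseteq\sigma_j .
\]
No vertex of $D$ is $A_1$-useful or adjacent to $\sigma_j$, which gives (C1). Since $A\cap\mu=\Lambda$, the vertex $y$ is $A$-useful. All vertices from $y$ onwards lie in $\mu$, which gives (C2).
\end{proof}

\subsection{Absorbing the Paths}

We now build an initial segment $T$ that contains most of $\cP$ and leaves only small components. The rest of $\cP$ is put aside, in a set $\cX$ of short paths.

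Each path of $\cP$ is cut into \emph{blocks}, which are all \emph{live} at the start. The live blocks of a path will always be consecutive, and we call their union a \emph{run}. A vertex of $F$ is \emph{marked} if it belongs to a random sample $Y_0$ or has a neighbor in a live block. Marks can disappear over time but never appear. A \emph{region} is a component of $G-\cP-T$. A \emph{target} is a vertex of a live block or of a marked region. The \emph{heavy path} of a subtree descends from its root to a leaf, always moving to a child with the largest subtree, with ties broken by a fixed rule.

\begin{boxalg}{$\textsc{Absorb}(G,r,\cP,F)$}\label{alg:absorb}
\begin{enumerate}
\item Cut each $P\in\cP$ into at most $K$ blocks of at most $\lceil |P|/K\rceil$ consecutive vertices.
\item Put each vertex of $F$ into $Y_0$ independently with probability $\min(1,cK\ln n/\nu)$, for a large constant $c$. If $r$ is a vertex of $F$, add it to $Y_0$. Set $T=\cX=\emptyset$.
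\item While there is a target:
\begin{enumerate}[label=(\alph*)]
\item If some edge joins $T$ to a target, choose such an edge $ux$ with $u\in T$ deepest. Otherwise let $x$ be any target, with $x=r$ in the first iteration.
\item \emph{Path step.} If $x$ lies in a live block $B$, let $Q$ follow the run from $x$ to its end, on a side of $B$ with at least as many live blocks as the other side. Add the rest of $B$ to $\cX$, if nonempty. The blocks met by $Q$ are no longer live.
\item \emph{Crossing step.} If $x$ lies in a marked region $\tau$, obtain $Q$ by applying Lemma~\ref{lem:cross} to the graph induced by $\tau$, with $H$ the heavy path of $\tau$.
\item Attach $Q$ to $T$ below $u$, or as a new tree rooted at $x$ if no edge was chosen.
\end{enumerate}
\item Return $(T,\cX)$.
\end{enumerate}
\end{boxalg}

\begin{lemma}\label{lem:absorb}
Algorithm~\ref{alg:absorb} is well defined, and its output satisfies the following.
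\begin{enumerate}[label=(\alph*)]
\item $T$ is an initial segment of $G-\cX$ with $r$ as a root.
\item Each component of $G-\cX-T$ is a disjoint union of subtrees of $F$ and at most two vertical paths. W.h.p., each component has at most $\nu/K$ vertices.
\item Each $P\in\cP$ contributes at most $\log_2K+1$ paths to $\cX$, each with fewer than $|P|/K$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
The initial regions are the trees of $F$. Only a crossing step changes the regions, and it replaces $\tau$ by the components of $\tau-Q$ in $G$. By Lemma~\ref{lem:cross}(i), and because marks never appear, every marked region is always a subtree of $F$. Hence Lemma~\ref{lem:cross} applies in each crossing step, and all regions have the form stated in (b).

Every vertex of $G-\cX-T$ lies in a live block or in a region. An unmarked region is adjacent neither to a live block nor to another region, so it is a component of $G-\cX-T$ by itself. Thus the component $C$ containing $x$ consists only of targets. It follows that $u$ is the deepest neighbor of $C$, and that $C$ has no neighbor in $T$ if no edge was chosen. As $Q$ lies in $C$, Lemma~\ref{lem:extend} applies. Enlarging $\cX$ only deletes vertices outside $T$. This proves (a).

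At the end, the components of $G-\cX-T$ are the regions, and none meets $Y_0$. Each region is a component of the graph induced by a subtree of $F$ after deleting at most four vertical paths. There are at most $n^{11}$ vertex sets of this kind, and this family does not depend on $Y_0$. A fixed set of more than $\nu/K$ vertices misses $Y_0$ with probability at most $n^{-c}$. A union bound proves (b).

A path step on a run of $b$ blocks leaves at most $(b-1)/2$ of them live. It adds to $\cX$ at most one path, with at most $\lceil|P|/K\rceil-1$ vertices. This proves (c).
\end{proof}

\begin{lemma}\label{lem:steps}
Algorithm~\ref{alg:absorb} makes $\Ot(|\cP|+K)$ iterations w.h.p.
\end{lemma}
\begin{proof}
Call a step \emph{productive} if it is a path step or visits a vertex of $Y_0$. There are at most $|\cP|(\log_2K+1)+|Y_0|$ such steps, and $|Y_0|=O(K\log n)$ w.h.p.

Consider an unproductive crossing step in $\tau$, and the vertex $y$ given by Lemma~\ref{lem:cross}(ii). Since $y\notin Y_0$, it is adjacent to a target after the step. By the choice of $u$, all vertices of $Q$ are deeper than any older vertex of $T$ that is adjacent to a target. So the next iteration leaves from $y$ or from a later vertex of $Q$. It enters a live block, or a marked region inside $\tau$ that avoids $H$. Such a region is a subtree off the heavy path, so its size is at most $|\tau|/2$. Hence there are $O(\log n)$ unproductive steps in a row.
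\end{proof}

\subsection{Implementation in \AMPC{}}

The loop of Algorithm~\ref{alg:absorb} is sequential, but it is short, and each iteration needs few reads. This is where we use adaptivity.

\begin{lemma}\label{lem:impl}
If $|\cP|=\Ot(K)$, then Algorithm~\ref{alg:absorb} can be implemented in $O(1)$ rounds w.h.p. It uses $\Ot(K^2)$ words per vertex and edge of $G$, and one machine that makes $\Ot(K^5)$ reads and uses at most that much space.
\end{lemma}
\begin{proof}
\emph{Preprocessing.} Number the vertices of $F$ in preorder, visiting the child on the heavy path first. Then number the vertices of each path of $\cP$ consecutively. Subtrees, their heavy paths, blocks and runs are now intervals. A vertical path is a union of $O(\log n)$ intervals, since the subtree size at least halves whenever a descent leaves a heavy path. Store at each vertex its parent, its subtree size and the ends of its maximal heavy path; the ends are found by prefix computations. The intervals of a vertical path can then be found with $O(\log n)$ reads.

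For a block $B$, let $Y_B$ be the set of vertices of $F$ with a neighbor in $B$. Call $Y_0$ and the sets $Y_B$ \emph{classes}. There are $\Ot(K^2)$ classes, and we store each as a sorted list. A class is \emph{current} if it is $Y_0$ or its block is live. The marked vertices are exactly those in current classes.

For a class $Y$ and a vertex $z$ of $F$, let $a_Y(z)$ be the lowest ancestor of $z$ whose subtree meets $Y$, if there is one. Binary search along the root path finds it with $\Ot(1)$ reads, so one round suffices for all pairs $(Y,z)$. For every closed set $A$ of $F$,
\begin{equation}\label{eq:anc}
z\text{ lies in a component of }G-\cP-A\text{ that meets }Y
\iff a_Y(z)\text{ exists and } a_Y(z)\notin A .
\end{equation}
We prepare range queries for the point set $E^*=\{(u,z): uz\in E(G)\}$, and for the point set
\[
E_Y=\{(u,a_Y(z)) : uz\in E(G),\ z\in V(F),\ a_Y(z)\text{ exists}\}
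\]
of each class $Y$. Every point stores the edge that produced it. This uses $\Ot(K^2)$ words per vertex and edge.

\emph{The loop.} One machine runs the whole loop in one round. It stores $Y_0$, the ends of the blocks, and $T$ as a list of intervals, each with its direction, parent and starting depth. By Lemma~\ref{lem:steps}, there are $\Ot(K)$ iterations and $\Ot(K)$ intervals. A target exists exactly when some block is live or some vertex of $Y_0$ is unvisited, so the machine can test this and name a target.

For Step~3(a), let $A$ be the union of the root paths in $F$ of the visited vertices of $F$. The set $V(F)\setminus A$ consists of $\Ot(K)$ intervals. A marked region is a subtree that avoids $T$, so it avoids $A$. Therefore the marked regions are exactly the marked components of $G-\cP-A$. For each interval $I$ of $T$, the machine queries $E^*$ on $I\times J$ for every run $J$. It also queries $E_Y$ on $I\times J$ for every current class $Y$ and every interval $J$ of $V(F)\setminus A$. Depth is monotone along $I$, so by~\eqref{eq:anc} these queries find the required edge. They cost $\Ot(K^4)$ reads.

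A path step needs no reads. A crossing step follows the proof of Lemma~\ref{lem:cross}, where $U$ and all sets $\sigma_j$ are intervals. The edge $zw$ is found by binary search on $j$, querying $E^*$ on $O\times\sigma_j$. One more query, on $U\times\sigma_j$, gives $u_e$ and $z'$. It remains to find the first and last $A_i$-useful vertices of $U$, for $i=0,1$. The extreme marked vertices of $U$ come from $Y_0$ and from queries to $E^*$ on $U\times J$ for the runs $J$. By~\eqref{eq:anc}, the extreme vertices adjacent to a marked component come from queries to $E_Y$ on $U\times(\tau\setminus A_i)$ for the current classes $Y$. The set $\tau\setminus A_i$ consists of $O(\log n)$ intervals, so a crossing step costs $\Ot(K^2)$ reads.

In total the machine makes $\Ot(K^5)$ reads. It writes out the intervals of $T$ and $\cX$, and the subpaths $D$ left by the crossing steps. In the next round each vertex finds its interval by binary search, and the vertices of $T$ obtain their parents and depths.
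\end{proof}

\subsection{The Insertion Algorithm}

Algorithm~\ref{alg:absorb} leaves two tasks. The remaining components are smaller than $G$, and the paths put aside are shorter than those of $\cP$. We handle both recursively.

\begin{boxalg}{$\textsc{Insert}(G,r,\cP,F)$}\label{alg:insert}
\begin{enumerate}
\item If $\nu\le n^{\epsilon/2}$, compute the DFS forest on one machine and return it.
\item Let $(T,\cX)=\textsc{Absorb}(G,r,\cP,F)$.
\item For all components $C$ of $G-\cX-T$ in parallel:
\begin{enumerate}[label=(\alph*)]
\item Let $u_C$ be the deepest neighbor of $C$ in $T$, and let $r_C\in C$ be adjacent to it. If there is no such neighbor, choose any $r_C\in C$.
\item Split $C$ into a set $\cP_C$ of at most two paths and a union $F_C$ of subtrees of $F$.
\item Attach $\textsc{Insert}(C,r_C,\cP_C,F_C)$ to $T$ below $u_C$, or as a new tree.
\end{enumerate}
\item Let $F'$ be the resulting forest. If $\cX=\emptyset$, return $F'$. Otherwise return $\textsc{Insert}(G,r,\cX,F')$.
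\end{enumerate}
\end{boxalg}

Theorem~\ref{thm:insert} is the case of a single instance in the following lemma.

\begin{lemma}\label{lem:many}
Consider vertex-disjoint instances with at most $n$ vertices and $m$ edges in total, each having at most $n^\gamma$ paths. Algorithm~\ref{alg:insert} computes DFS forests for all of them, with the given roots, in $O(1)$ rounds w.h.p., using $O((m+n)n^\delta)$ total space.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:absorb}(b), the calls in Step~3 receive valid instances. By Lemmas~\ref{lem:absorb}(a) and~\ref{lem:extend} and induction, $F'$ is a DFS forest of $G-\cX$ with $r$ as a root. So the call in Step~4 is also valid, and the output is correct.

Step~4 keeps the graph and divides the maximum path length by at least $K$. Hence there are $O(1/\gamma)$ consecutive calls on the same graph. The first has at most $K$ paths, and each call multiplies their number by $O(\log n)$. Thus every call has $\Ot(K)$ paths, and Lemma~\ref{lem:impl} applies. Step~3 divides the number of vertices by at least $K$ w.h.p., so it is nested $O(1/\gamma)$ times. Running parallel calls in lockstep gives $(1/\gamma)^{O(1/\gamma)}$ stages. Each takes $O(1)$ rounds, as Steps~3(a) and~3(b) need only connectivity, sorting and the recorded subpaths $D$.

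The instances in one stage are disjoint, and the suspended calls hold $O(m+n)$ words. Preprocessing takes $\Ot(K^2(m+n))=O((m+n)n^\delta)$ space. An instance solved in Step~1 has at most $n^\epsilon$ edges, and such instances are packed onto machines by prefix sums. Every other instance has more than $n^{\epsilon/2}$ vertices, and its loop makes $\Ot(K^5)\le n^{\epsilon/2}$ reads. So each loop fits on a machine, and all loops together make at most $n$ reads.
\end{proof}

\begin{corollary}\label{cor:batch}
Suppose we are given a DFS forest of a graph, and $k\le n^\gamma/6$ insertions and deletions of edges and vertices, where an inserted vertex may have any number of edges. A DFS forest of the updated graph can be computed in $O(1)$ rounds w.h.p., using $O((m+n)n^\delta)$ total space. Here $n$ and $m$ count old and new vertices and edges.
\end{corollary}
\begin{proof}
Let $B$ consist of the updated vertices and the endpoints of the individually updated edges, so $|B|\le2k$. The union of the root paths of $B$ in the old forest splits into at most $|B|$ disjoint vertical paths. Removing $B$ cuts them into at most $2|B|$ paths, all of which survive the updates. Add the vertices of $B$ that are in the updated graph as single-vertex paths. The remaining vertices form subtrees of the old forest and induce the same graph as before. Now apply Theorem~\ref{thm:insert}.
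\end{proof}

\section{Depth-First Search in Subcubic Graphs}\label{sec:cubic}

It remains to find few paths that break a subcubic graph into small components. Let $G=(V,E)$ be connected, with $\nu$ vertices, and fix a vertex $r$. For an edge set $Z\subseteq E$, a \emph{terminal} is a vertex other than $r$ that has odd degree in $Z$. Let $t(Z)$ be the number of terminals. Let $W(Z)$ be the set of vertices in those components of $(V,Z)$ that contain $r$ or a terminal.

\begin{boxalg}{$\textsc{Separate}(G,r,p)$}\label{alg:sep}
\begin{enumerate}
\item Compute a spanning tree of $G$ rooted at $r$.
\item Put each non-tree edge into $Z$ independently with probability $1/2$. Let $d_v$ be the number of chosen edges at $v$.
\item For each $v\ne r$, independently set $b_v=1$ with probability $p$, and $b_v=0$ otherwise.
\item For each $v\ne r$, put the edge from $v$ to its parent into $Z$ if the sum of $b_w+d_w$ over the subtree of $v$ is odd.
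\item Return $Z$ and $W(Z)$.
\end{enumerate}
\end{boxalg}

Algorithm~\ref{alg:sep} takes $O(1)$ rounds, since Step~4 is a prefix sum in preorder and $W(Z)$ is found by connectivity. Step~4 makes the unique choice of tree edges for which every $v\ne r$ has degree $b_v$ modulo two. So the random bits are in bijection with the subsets of $E$, and each subset $Z$ occurs with probability
\begin{equation}\label{eq:law}
\Pr[Z]=2^{-(|E|-\nu+1)}\,p^{t(Z)}(1-p)^{\nu-1-t(Z)} .
\end{equation}
This depends only on the number of terminals. Flipping the edges of a path, however long, changes that number by at most two. The next lemma uses this to show that large components are unlikely to remain.

\begin{lemma}\label{lem:switch}
Let $0<p<1$, and let $N(Z)$ be the number of unordered pairs of distinct vertices that lie in the same component of $G-W(Z)$. Then $\E[N(Z)]\le\nu/(2p)$.
\end{lemma}
\begin{proof}
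For every connected induced subgraph $C$ and every pair $\{u,v\}$ of its vertices, fix a path $\Pi(C,\{u,v\})$ between them in $C$. Given $Z$ and a pair $\{u,v\}$ in a component $C$ of $G-W(Z)$, let $Z'$ be the symmetric difference of $Z$ and the edge set of $\Pi(C,\{u,v\})$.

No edge of $Z$ leaves $W(Z)$, so no edge of $Z$ or $Z'$ leaves $C$. The vertices of $C$ differ from $r$ and have even degree in $Z$. Hence the terminals of $Z'$ are those of $Z$ together with $u$ and $v$. By~\eqref{eq:law}, $\Pr[Z']\ge p^2\Pr[Z]$.

The map $(Z,\{u,v\})\mapsto(Z',\{u,v\})$ is injective. Indeed, $W(Z)$ is the union of the components of $(V,Z')$ that contain $r$ or a terminal other than $u$ and $v$. This determines $C$, then the path, and then $Z$.

Moreover, a fixed $Z'$ occurs with at most $t(Z')/2$ pairs. To see this, note that $C$ is a union of components of $(V,Z')$, and that its only odd-degree vertices are $u$ and $v$. Every component has an even number of odd-degree vertices. So $\{u,v\}$ is the set of all odd-degree vertices of one component of $(V,Z')$. Distinct pairs for the same $Z'$ are therefore disjoint sets of terminals. We conclude that
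\[
p^2\,\E[N(Z)]=\sum_{(Z,\{u,v\})}p^2\Pr[Z]\ \le\ \sum_{Z'\subseteq E}\Pr[Z']\,\frac{t(Z')}2\ \le\ \frac{p\nu}{2}. \qedhere
\]
\end{proof}

Lemma~\ref{lem:switch} holds in every connected graph. The degree bound is needed only to turn $W(Z)$ into disjoint paths.

\begin{lemma}\label{lem:paths}
If $G$ is subcubic, then $W(Z)$ can be partitioned into at most $4(t(Z)+1)$ paths, in $O(1)$ rounds w.h.p.
\end{lemma}
\begin{proof}
Let $B$ consist of $r$ and the terminals. Every other vertex has even degree in $Z$, and hence degree $0$ or $2$. Consider the components that $Z$ forms on $W(Z)\setminus B$. Each has maximum degree at most two and is joined to $B$ by an edge of $Z$. It is therefore not a cycle, so it is a path. At most $3|B|$ edges leave $B$, so there are at most $3|B|$ such paths. They are found and ordered by connectivity, rooting and list ranking. The vertices of $B$ give $|B|$ more paths.
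\end{proof}

\begin{lemma}\label{lem:sep}
Let $\kappa=n^{\gamma/3}$, and let $G$ be a connected subcubic graph with $n^{\epsilon/2}<\nu\le n$ vertices. In $O(1)$ rounds we can find w.h.p.\ a set $\cP$ of at most $n^\gamma$ disjoint paths such that each component of $G-\cP$ has at most $\nu/\kappa$ vertices.
\end{lemma}
\begin{proof}
Run Algorithm~\ref{alg:sep} with $p=8\kappa^2/\nu<1$. A component with more than $\nu/\kappa\ge2$ vertices contains more than $\nu^2/(4\kappa^2)$ pairs. By Lemma~\ref{lem:switch}, $\E[N(Z)]\le\nu^2/(16\kappa^2)$, so by Markov's inequality such a component exists with probability at most $1/4$. Likewise, $t(Z)>32\kappa^2$ with probability at most $1/4$. If neither event occurs, Lemma~\ref{lem:paths} gives at most $4(32\kappa^2+1)\le n^\gamma$ paths. We run $O(\log n)$ independent trials in parallel, check each by connectivity and counting, and keep a successful one.
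\end{proof}

\begin{boxalg}{$\textsc{SubcubicDFS}(G,r)$, for connected $G$}\label{alg:main}
\begin{enumerate}
\item If $\nu\le n^{\epsilon/2}$, compute the DFS tree on one machine and return it.
\item Find the paths $\cP$ of Lemma~\ref{lem:sep}.
\item Run \textsc{SubcubicDFS} in parallel on all components of $G-\cP$, with arbitrary roots. Let $F$ be the union of the results.
\item Return $\textsc{Insert}(G,r,\cP,F)$.
\end{enumerate}
\end{boxalg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} on every connected component, using $r$ as the root of its own component. By induction, $F$ is a DFS forest of $G-\cP$, so the output is correct by Lemma~\ref{lem:many}. The recursion has depth at most $3/\gamma+1$, and the graphs at each depth are vertex-disjoint. By Lemmas~\ref{lem:sep} and~\ref{lem:many}, each depth costs $O(1)$ rounds w.h.p. Since $m\le3n/2$, the total space is $O(n^{1+\delta})$.
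\end{proof}

\section{Small Space and Breadth-First Search}\label{sec:bfs}

An \AMPC{} algorithm can be run without its data stores, by recomputing each value whenever it is read.

\begin{lemma}\label{lem:sim}
Fix the random bits of an $R$-round \AMPC{} algorithm with space $S$ per machine and polynomial total space. The algorithm can be simulated by a branching program in time $n^{O(R)}$ with $O(RS\log n)$ bits of space. If the machines run a uniform polynomial-time program, the same bounds hold for a Turing machine with read-only access to the input and the random bits.
\end{lemma}
\begin{proof}
To read the $j$th value of a key in $\mathcal D_i$, run the machines of round $i$ one after another, and keep only the $j$th write to that key. Their own reads are answered recursively. Each of the $R$ levels stores the state of one machine and $O(1)$ counters, and makes polynomially many calls to the level below.
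\end{proof}

All local computations in our algorithms take polynomial time. Applying Lemma~\ref{lem:sim} to Theorem~\ref{thm:main} with $\epsilon<\eta$ gives the following corollary. For comparison, space-efficient implementations of standard DFS use $O(n)$ bits~\cite{asano}.

\begin{corollary}\label{cor:space}
For every constant $\eta>0$, a DFS forest of a subcubic graph can be output w.h.p.\ in polynomial time with $O(n^\eta)$ bits of work space, given two-way read-only access to the input and to a random string.
\end{corollary}

The same lemma turns time-space lower bounds into round lower bounds. We use the following assumption.

\begin{hypothesis}\label{hyp}
Branching programs that decide $s$-$t$ reachability in $n$-vertex directed graphs with $\sqrt n$ bits of space need time $n^{\Omega(\log n)}$.
\end{hypothesis}

The hypothesis is unproved. It says that at this amount of space, the algorithms of Savitch~\cite{savitch} and of Barnes, Buss, Ruzzo and Schieber~\cite{bbrs} are optimal up to a constant factor in the exponent. Edmonds, Poon and Achlioptas~\cite{epa} proved its analogue in the restricted NNJAG model.

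\begin{proposition}\label{prop:bfs}
Assume Hypothesis~\ref{hyp} and let $\epsilon\le1/7$. Every \AMPC{} algorithm with space $O(N^\epsilon)$ per machine and polynomial total space that computes an $s$-$t$ distance, or a BFS tree from $s$, in $N$-vertex subcubic graphs w.h.p.\ needs $\Omega(\log N)$ rounds.
\end{proposition}
\begin{proof}
Take a directed graph on the vertex set $[n]$, with vertices $s$ and $t$. For each $v\in[n]$ and $0\le i\le n$, create two complete binary trees of depth $\lceil\log_2n\rceil$, an in-tree and an out-tree, and join their roots. Whenever $u=v$ or $(u,v)$ is an arc, join leaf $v$ of the out-tree of $(u,i)$ to leaf $u$ of the in-tree of $(v,i+1)$, for all $i<n$. The resulting undirected graph is subcubic and has $N=\Theta(n^3)$ vertices. Each word of its description is computable in logarithmic space.

The vertices lie in layers, and every edge joins consecutive layers. The distance from the out-root of $(s,0)$ to the in-root of $(t,n)$ equals the difference of their layers exactly when $t$ is reachable from $s$. Given a BFS tree, this distance is found by following parent pointers.

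Suppose that the algorithm takes $R\le\log_2N$ rounds. Take the majority answer of $O(n^2)$ independent runs, and fix random bits for which this answer is correct on all $2^{O(n^2)}$ inputs. By Lemma~\ref{lem:sim}, reachability is then decided in time $n^{O(R)}$ and space $O(n^{3/7}\log^2n)\le\sqrt n$. Hypothesis~\ref{hyp} gives $R=\Omega(\log n)=\Omega(\log N)$.
\end{proof}

\section{Conclusion and Open Problems}

We showed that subcubic graphs have a constant-round DFS algorithm in the \AMPC{} model with total space $O(n^{1+\delta})$. We also showed that in any graph, $n^\gamma$ paths can be inserted into a given DFS forest in constant rounds, with the same space overhead.

The main open problem is DFS in constant rounds for larger degrees. By Theorem~\ref{thm:insert}, it would suffice to find $n^\gamma$ disjoint paths whose removal shrinks all components by a factor $n^{\Omega(1)}$. Our construction fails already in degree four, where the random edge set can pass through a vertex twice. It would also be interesting to reduce the total space in Theorems~\ref{thm:main} and~\ref{thm:insert} to near-linear, and to remove the randomness.

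\end{document}
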